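\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
\textbf{Leading Eigenvectors of Gaussian Matrices on Weighted Expanders:\\ a Worst-Case Localization Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The norm of a Gaussian matrix with independent entries is known up to constants for every variance pattern, but much less is known about its leading eigenvector \(v.\) This work considers centered real symmetric \(N\times N\) Gaussian matrices whose variances form a stochastic matrix with entries at most \(1/d\) and absolute spectral gap at least \(\theta.\) In the range \(d\to\infty,\) \(d=N^{o(1)},\) \(d^{-1/3}\le\theta\le\theta_0,\) with \(\theta_0\) a small universal constant, the worst-case behavior of \(v\) changes at \(d\theta^3\asymp(\log N)^2.\) If \(d\theta^3\gg(\log N)^2,\) every such pattern has \(\|v\|_\infty=N^{-1/2+o(1)}\) with high probability. If \(d\theta^3\ll(\log N)^2,\) some pattern of comparable dimension has \(\|v\|_\infty=N^{-o(1)}.\) For a fixed small gap the critical degree is thus \((\log N)^2,\) whereas approximate leading eigenvectors on regular graphs delocalize at degree \(\log N.\) Localization on a small power of \(N\) coordinates also occurs on some unweighted regular expanders with small gap and degree of order \((\log N)^2.\)
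\end{abstract}

\section{Introduction}

For a centered Gaussian process \((X_t)_{t\in T},\) Talagrand's majorizing measure theorem~\cite{tal} identifies \(\E[\sup_{t\in T}X_t],\) up to universal factors, with the metric quantity \(\gamma_2(T).\) A much studied example is \(X_t=t^TZt,\) \(t\in\mathbb{S}^{N-1},\) where
\begin{equation}\label{model}
Z=(b_{ij}g_{ij})_{1\le i,j\le N},\qquad b_{ij}=b_{ji}\ge0,\qquad g_{ij}=g_{ji},
\end{equation}
and \((g_{ij})_{i\le j}\) are independent standard real Gaussians. The supremum is the largest eigenvalue \(\lambda_1(Z),\) and a unit vector \(v\) attaining it is a leading eigenvector. Lata\l a, van Handel and Youssef~\cite{lvy} found the order of \(\E[\|Z\|]\) for every variance pattern \(S=(b_{ij}^2).\) Diaconu~\cite{dia} built explicit admissible sequences that control a quadratic variant of \(\gamma_2\) for this process. One motivation given in~\cite{dia} is that traces say little about \(v,\) while suprema over subsets of the sphere could decide whether \(v\) is localized.

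This paper is concerned with that question for patterns whose rows sum to \(1.\) Call such an \(S\) a \emph{\((d,\theta)\)-pattern} if
\begin{equation}\label{pattern}
\max_{i,j}S_{ij}\le\frac1d,\qquad \|S-J\|\le1-\theta,
\end{equation}
where every entry of \(J\) is \(1/N.\) The main example is the adjacency matrix of a \(d\)-regular expander, divided by \(d.\)

For arbitrary \(d\)-regular graphs, Benaych-Georges and P\'ech\'e~\cite{bp} showed that edge eigenvectors spread over at least about \(d/\log N\) coordinates. Shou and van Handel~\cite{svh} proved that a delocalized \emph{approximate} leading eigenvector exists if \(d\gg\log N\) and does not if \(d\ll\log N;\) they also pointed out that exact eigenvectors depend on the graph. The scale \(\log N\) appears again for adjacency matrices of Erd\H{o}s--R\'enyi graphs, whose eigenvectors are completely delocalized once the mean degree exceeds \(C\log N\) (He, Knowles and Marcozzi~\cite{hkm}). The sharp edge results for deterministic patterns concern polynomially large degrees. Sodin~\cite{sod} located the transition of the edge eigenvalue statistics of band matrices at width \(N^{5/6},\) and Yang and Yin~\cite{yy} proved delocalization up to the edge for block band matrices in dimensions one and two, above the predicted widths. Liu and Zou~\cite{lz} obtained Tracy--Widom statistics for general patterns under a mixing condition that forces \(d\gg N^{2/3}.\)

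One might expect that expansion and \(d\gg\log N\) make \(v\) delocalized. This is false, and the two theorems below determine the right condition. Throughout, \(L=\log N,\) the letters \(c,C\) denote positive universal constants, and \(N\) exceeds a universal constant.

\begin{theorem}\label{thdel}
Let \(S\) be a \((d,\theta)\)-pattern with \(\theta\ge N^{-1/4}\) and \(\kappa:=L/\sqrt{d\theta^3}\le c.\) With probability at least \(1-N^{-50},\)
\begin{equation}\label{delbound}
\|v\|_\infty^2\le CL^4N^{-1+C\kappa},
\end{equation}
and every unit eigenvector of \(Z\) satisfies the same bound multiplied by \(\theta^{-2}L^2.\)
\end{theorem}

\begin{theorem}\label{thloc}
There are universal constants \(\theta_0,C>0\) with the following property. Let \(d\in\mathbb{N},\) \(d^{-1/3}\le\theta\le\theta_0,\) and suppose
\[M:=(dL)^C\exp(C\sqrt{d\theta^3})\le N.\]
Then there is a \((d,\theta)\)-pattern, of dimension between \(N/2\) and \(N,\) such that with probability at least \(1-1/d,\)
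\begin{equation}\label{locbound}
\|v\|_\infty^2\ge\frac1M,\qquad \sum_{i\notin I_K}v_i^2\le\frac1{K^2}\quad(K\ge1),
\end{equation}
where the sets \(I_K\) are deterministic and \(|I_K|\le M\exp(CK\sqrt{d\theta}).\) If \(d\ge CL^2\) and \(20\mid d,\) then \(dS\) is the adjacency matrix of a simple \(d\)-regular graph.
\end{theorem}

\begin{corollary}\label{cor}
Let \(N\to\infty,\) \(d\to\infty,\) \(d=N^{o(1)},\) and \(d^{-1/3}\le\theta\le\theta_0.\) The following statements hold with probability tending to one.
\begin{itemize}
\item[(a)] If \(d\theta^3/L^2\to\infty,\) then \(\|v\|_\infty=N^{-1/2+o(1)}\) for every sequence of \((d,\theta)\)-patterns.
\item[(b)] If \(d\theta^3/L^2\to0,\) then \(\|v\|_\infty=N^{-o(1)}\) for some \((d,\theta)\)-patterns of dimension between \(N/2\) and \(N.\) If also \(\theta\) is fixed, then \(N^{o(1)}\) coordinates carry \(1-o(1)\) of the mass of \(v.\)
\end{itemize}
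\end{corollary}

The corollary is immediate, on letting \(K\to\infty\) slowly for the last claim. Theorem~\ref{thloc} also applies to the model of~\cite{svh}. Given \(\epsilon>0,\) take the smallest \(d\ge CL^2\) divisible by \(20,\) \(K=\epsilon^{-1/2},\) and a small fixed \(\theta.\) This gives regular expanders of degree \(d\asymp(\log N)^2\) on which \(N^\epsilon\) vertices carry \(1-\epsilon\) of the mass of \(v,\) although delocalized approximate leading eigenvectors exist.

The argument for Theorem~\ref{thdel} can use more information than the gap. Let \(p_t=\max_{i,j}(S^t)_{ij}.\)

\begin{theorem}\label{thmix}
Let \(S\) be symmetric and stochastic, and let \(\tau\in\mathbb{N}\) satisfy
\[\max_{i,j}|N(S^\tau)_{ij}-1|\le\frac12,\qquad \tau^2L^2\sum_{1\le t\le\tau}p_t\le c.\]
Then \(\|v\|_\infty^2\le CL^2/N\) with probability at least \(1-N^{-50}.\)
\end{theorem}

For the periodic band of width \(W,\) the usual random walk estimates give \(\tau\le C(N/W)^2\) and \(\sum_{t\le\tau}p_t\le CN/W^2.\) Theorem~\ref{thmix} then applies for \(W\ge CN^{5/6}L^{1/3},\) a logarithmic factor away from Sodin's scale. The corresponding result of~\cite{yy} requires \(W\ge N^{5/6+\epsilon},\) but it covers all eigenvectors.

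The proof of Theorem~\ref{thdel} averages squared resolvent entries against the law of the random walk driven by \(S,\) and compares consecutive times. The equation relating such averages is due to Erd\H{o}s, Knowles, Yau and Yin~\cite{ekyy}, and its errors are usually controlled by fluctuation averaging~\cite{eky}. Here about \(L/\theta\) errors accumulate, and one extra logarithm would move the threshold. They are bounded instead by a weighted Gaussian change of variables, which gives errors that decay with \(p_t.\) The underlying formula is classical (Ramer~\cite{ram}; see also~\cite{uz}).

Theorem~\ref{thloc} is a comparison of suprema of the kind suggested in~\cite{dia}, made at a precision that constant-factor estimates cannot reach. The supremum of \(X_t\) over unit vectors vanishing on a small planted set is at most \(2+C/d,\) while the supremum over the whole sphere exceeds \(2+c/(\theta d).\) Edge shifts of order \(1/d\) are known for sparse matrices with identically distributed entries (Lee and Schnelli~\cite{ls}). Planting trees in expanders was used by Alon, Ganguly and Srivastava~\cite{ags} to localize eigenvectors of adjacency matrices.

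The paper is organized as follows. Section~\ref{special} treats a special pattern, a tree of cliques, which exhibits the relevant scales. Section~\ref{stages} states the resolvent estimates and deduces the three theorems from them. Section~\ref{proofs} proves these estimates, and section~\ref{limits} describes what remains open.

\section{A Special Case}\label{special}

For a function of a symmetric matrix, \(\partial_{ij}\) denotes the derivative in the variable \(Z_{ij}=Z_{ji}.\) A resolvent \(G=(z-Z)^{-1}\) satisfies
\begin{equation}\label{deriv}
\partial_{ij}G_{ab}=\frac{G_{ai}G_{jb}+G_{aj}G_{ib}}{1+\mathbf{1}_{i=j}},\qquad zG_{ib}-\mathbf{1}_{i=b}=\sum_jZ_{ij}G_{jb}.
\end{equation}

Let \(d,k\in\mathbb{N},\) and for a constant \(c_1\in(0,1)\) put
\[\beta=\frac kd,\qquad q=d+1-3k,\qquad \delta=\frac{c_1}{\beta d},\qquad h=\lceil\beta\delta^{-1/2}+\log_2d\rceil.\]
Take a rooted binary tree with levels \(0,1,\dots,4h.\) Replace each node by a clique on \(q\) vertices, and each edge by any \(k\)-regular bipartite graph between the two cliques. Call the resulting simple graph a \emph{trap}. In this section \(S\) is its adjacency matrix divided by \(d,\) and \(Z\) is the corresponding matrix (\ref{model}). The deficits \(e_i=1-\sum_jS_{ij}\) lie in \([0,2\beta]\) and vanish outside the first and last levels.

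\begin{theorem}\label{thtrap}
There are universal \(c_1,\beta_0>0\) such that for \(d^{-1/3}\le\beta\le\beta_0\) the trap has at most \(d^6\exp(C\sqrt{d\beta^3})\) vertices, \(\|S\|\le1-\beta/6,\) and
\[\P(\lambda_1(Z)>2+\delta)\ge d^{-5}.\]
\end{theorem}

Informally, the random walk spends time \(1/\beta\) in each clique, and its returns raise the spectral edge by about \(1/(\beta d).\) To profit from this shift, the walk must stay in the trap for time \(\delta^{-1/2}.\) In that time it descends about \(\beta\delta^{-1/2}\asymp\sqrt{d\beta^3}\) levels, so a trap fits among \(N\) vertices when \(\sqrt{d\beta^3}\) is small compared with \(\log N.\)

Except in the bound on the number of vertices, the constants \(c,C\) in this section do not depend on \(c_1.\) The constant \(\beta_0\le c_1/100\) is chosen last, so that
\begin{equation}\label{deltarange}
\frac{100}{d}\le\delta\le\beta^2.
\end{equation}

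\subsection{An Almost Stationary Weight}

\begin{lemma}\label{weight}
There is a positive probability vector \(w\) on the trap, constant on each clique, with \(w_i\le8w_j\) for adjacent \(i,j,\) and
\[|w_i-(Sw)_i|\le9\beta w_i,\qquad \sum_i\frac{(w_i-(Sw)_i)^2}{w_i}\le C\delta,\qquad \sum_iw_ie_i\le\delta.\]
\end{lemma}

\begin{proof}
Let \(\psi_r=2^{r-h}\) for \(0\le r\le h,\) \(\psi_r=r-h+1\) for \(h\le r\le2h,\) \(\psi_{4h-r}=\psi_r,\) and \(\psi_{-1}=\psi_{4h+1}=0.\) Give level \(r\) total mass proportional to \(\psi_r^2,\) spread evenly over its \(2^rq\) vertices. For \(0\le r\le4h\) one has \(|\psi_{r\pm1}-\psi_r|\le\min(1,\psi_r).\) This gives the comparison between neighbors, and for \(i\) on level \(r,\)
\[\frac{|w_i-(Sw)_i|}{w_i}=\beta\,\frac{|3\psi_r^2-2\psi_{r-1}^2-\psi_{r+1}^2|}{\psi_r^2}\le9\beta\min(1,\psi_r^{-1}).\]
Since \(\sum_r\psi_r^2\ge h^3/3,\) the first sum in the statement is at most \(C\beta^2/h^2\le C\delta.\) The second is at most \(2\cdot4^{-h}\le\delta.\)
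\end{proof}

\subsection{A Shifted Edge}

\begin{proof}[Proof of Theorem~\ref{thtrap}]
The trap has at most \(2^{4h+1}d\) vertices, which gives the first claim. The adjacency matrix of a binary tree has norm at most \(2\sqrt2,\) so \(\|S\|\le1-3\beta+2\sqrt2\beta\le1-\beta/6.\)

Suppose that \(\P(\lambda_1(Z)>2+\delta)<d^{-5}.\) Let
\[\lambda=2+3\delta,\qquad \chi=\min\Big(1,\frac{(2+2\delta-\lambda_1(Z))_+}{\delta}\Big),\qquad \E'[\,\cdot\,]=\E[\chi\,\cdot\,].\]
On the support of \(\chi,\) the matrix \(G=(\lambda-Z)^{-1}\) is positive definite with \(\|G\|\le1/\delta\le d/100.\) Jensen's inequality and \(Z_{ii}=0\) give \(G_{ii}\ge1/\lambda\ge1/3.\) Moreover \(|\partial_{ij}\chi|\le d,\) and this derivative vanishes outside an event of probability \(d^{-5}.\) Hence, for \(F\) smooth and bounded with bounded derivatives on the support of \(\chi,\) Gaussian integration by parts yields
\begin{equation}\label{ibp}
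|\E'[Z_{ij}F]-S_{ij}\E'[\partial_{ij}F]|\le S_{ij}d^{-4}\sup|F|.
\end{equation}
This is used twice, first to show that the entries of \(G\) within a clique are close to those of the identity, and then to show that they cannot be so close.

\(1.\) Put
\[x_i=G_{ii}-1,\qquad y=Sx,\qquad \rho_i=\frac{x_i^2}{G_{ii}},\qquad T_i=\sum_jS_{ij}G_{ij}^2.\]
Apply (\ref{ibp}) to \(F=\varphi(G_{ii})G_{ij},\) where \(\varphi(s)=1+1/(6s),\) and sum over \(j.\) By (\ref{deriv}),
\[\E'\Big[\varphi(G_{ii})\Big(\lambda G_{ii}-1-G_{ii}\sum_jS_{ij}G_{jj}\Big)\Big]\ge\E'\big[(\varphi(G_{ii})+2G_{ii}\varphi'(G_{ii}))T_i\big]-d^{-3}.\]
The coefficient of \(T_i\) is \(1-1/(6G_{ii})\ge1/2.\) The inner parenthesis on the left equals \(x_i-G_{ii}y_i+G_{ii}(3\delta+e_i),\) and \(x_i/G_{ii}=x_i-\rho_i.\) Therefore
\begin{equation}\label{sumrule}
\E'\Big[\frac{T_i}2+\frac{\rho_i}6+x_iy_i\Big]\le\E'\Big[\frac76(x_i-y_i)+\Big(G_{ii}+\frac16\Big)(3\delta+e_i)\Big]+d^{-3}.
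\end{equation}
Multiply by \(w_i\) and sum over \(i,\) writing \(\bar\rho=\sum_iw_i\rho_i.\) From \(x_i^2=\rho_i(1+x_i)\) it follows that \(|x_i|\le\sqrt{\rho_i}+\rho_i,\) that \(|x_i|\le\min(1,\sqrt{\rho_i})\) if \(x_i<0,\) and that \(x_i^2\le\rho_id/100.\) In particular \(x_ix_j\ge-2(\rho_i+\rho_j).\) Use this on the edges between different cliques, and use \(\sum_{i\ne j}x_ix_j\ge-\sum_ix_i^2\) inside each clique. The result is
\[\sum_iw_ix_iy_i\ge-\Big(\frac1{100}+C\beta\Big)\bar\rho.\]
On the other side, Lemma~\ref{weight} and the Cauchy--Schwarz inequality give
\[\sum_iw_i(x_i-y_i)=\sum_i(w_i-(Sw)_i)x_i\le C\sqrt{\delta\bar\rho}+9\beta\bar\rho,\]
and \(G_{ii}\le C(1+\rho_i)\) gives \(\sum_iw_i(G_{ii}+\frac16)(3\delta+e_i)\le C\delta+C\beta\bar\rho.\) For small \(\beta_0\) the terms containing \(\bar\rho\) are absorbed by the left side of (\ref{sumrule}), so
\begin{equation}\label{small}
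\sum_iw_i\E'[T_i+\rho_i]\le C\delta.
\end{equation}

\(2.\) For a clique \(A,\) let \(\Pi\) be the coordinate projection onto \(A,\) and put
\[H_A=(G_{ij})_{i,j\in A},\qquad Q_A=\tr H_A^2\ge q/9,\qquad R=G\Pi G.\]
Then \(\sum_{i\in A}\sum_jZ_{ij}R_{ij}=\lambda Q_A-\tr H_A,\) and (\ref{ibp}) for \(F=R_{ij}/Q_A\) gives
\begin{equation}\label{second}
\E'\Big[\lambda-\frac{\tr H_A}{Q_A}\Big]\ge\sum_{i\in A}\sum_jS_{ij}\,\E'\Big[\frac{\partial_{ij}R_{ij}}{Q_A}-\frac{R_{ij}\partial_{ij}Q_A}{Q_A^2}\Big]-d^{-2}.
\end{equation}
For \(i\ne j,\) the derivative \(\partial_{ij}R_{ij}=G_{ii}R_{jj}+G_{jj}R_{ii}+2G_{ij}R_{ij}\) is nonnegative because \(G\) and \(R\) are positive semidefinite. Keep only the terms with \(j\in A,\) where \(R\) agrees with \(H_A^2:\)
\[\sum_{i\in A}\sum_jS_{ij}\partial_{ij}R_{ij}\ge\frac1d\Big(2Q_A\tr H_A+2\tr H_A^3-4\sum_{i\in A}G_{ii}R_{ii}\Big)\ge\frac{Q_A}d\big(2\tr H_A-4\sqrt{Q_A}\big).\]
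Next, \(\partial_{ij}Q_A=4(G\Pi G\Pi G)_{ij}.\) Let \(A'\) be equal or adjacent to \(A,\) written \(A'\simeq A,\) let \(\Pi'\) be its projection, and let \(G_{AA'}\) be the corresponding block of \(G.\) Cauchy--Schwarz for \(G^{1/2}\Pi G^{1/2}\) and \(G^{1/2}\Pi'G^{1/2}\) gives \(\|G_{AA'}\|_{HS}^2\le\sqrt{Q_AQ_{A'}}.\) Hence
\[\sum_{i\in A,j\in A'}S_{ij}|R_{ij}\partial_{ij}Q_A|\le\frac4d\|H_AG_{AA'}\|_{HS}\|H_A^2G_{AA'}\|_{HS}\le\frac4dQ_A^2\sqrt{Q_{A'}}.\]
Since \(\lambda-2q/d\le C\beta,\) inequality (\ref{second}) becomes
\begin{equation}\label{third}
\E'\Big[\frac{\tr H_A}{Q_A}\Big]\le C\beta+\E'\Big[\frac2q\sum_{i\in A}|x_i|+\frac8d\sum_{A'\simeq A}\sqrt{Q_{A'}}\Big].
\end{equation}

Let \(\langle\,\cdot\,\rangle=\sum_Aw(A)\E'[\,\cdot\,],\) so that \(1/2\le\langle1\rangle\le1.\) Separating the diagonal of \(H_A\) gives \(Q_A/d^2\le q^{-1}\sum_{i\in A}(T_i+\rho_i+2/d).\) By (\ref{small}) and (\ref{deltarange}), \(\langle Q_A\rangle\le C\delta d^2.\) Adjacent cliques have comparable weights, so the \(w\)-average of the right side of (\ref{third}) is at most \(C\beta+C\sqrt\delta\le C\beta.\) On the other hand \(\tr H_A\ge d/6,\) so
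\[\Big\langle\frac{\tr H_A}{Q_A}\Big\rangle\ge\frac d6\cdot\frac{\langle1\rangle^2}{\langle Q_A\rangle}\ge\frac c{\delta d}=\frac{c\beta}{c_1}.\]
This is a contradiction when \(c_1\) is small enough.
\end{proof}

\section{Resolvents and Block Decompositions}\label{stages}

From now on \(S\) is symmetric and stochastic. This section states four propositions, whose proofs are in section~\ref{proofs}, and then assembles the main theorems.

\subsection*{Averaging Along the Random Walk}

For \(z=E+\mathrm{i}\eta\) with \(\eta>0,\) let \(G=(z-Z)^{-1},\) and let \(m=m(z)\) be the root of \(m^2-zm+1=0\) with \(|m|<1.\) Thus \(m(z)\) is the integral of \((z-x)^{-1}\) against the semicircle law. Define
\[T_t(a,b)=\sum_i(S^t)_{ai}|G_{ib}|^2\qquad(t\ge0).\]
Each time \(t\) receives its own bound \(\Lambda_t^2.\) Below, \(c_0\) is a small universal constant.

\begin{assumption}\label{ass}
The integer \(n\ge1\) and the numbers \(\Lambda=\Lambda_1\ge\Lambda_2\ge\dots\ge\Lambda_n>0\) satisfy
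\begin{gather}
\max_{i,j}|N(S^n)_{ij}-1|\le\frac12,\label{a1}\\
\sum_{1\le t\le n}(\Lambda+L\Lambda_t)\le c_0,\label{a2}\\
\sum_{t\le r\le n}(p_r+L\Lambda\Lambda_r^2)\le c_0\Lambda_t^2\qquad(1\le t\le n).\label{a3}
\end{gather}
\end{assumption}

Under this assumption put \(V=c_0N\Lambda_n^2\ge1,\) \(\varepsilon=(\Lambda^2+L\Lambda\Lambda_n)^{1/2},\) and
\[\mathcal{D}=\{E+\mathrm{i}\eta:\ |E|\le N,\ 0<\eta\le N,\ |\im m|+L\Lambda\le V\eta\}.\]

\begin{proposition}\label{law}
Under Assumption~\ref{ass}, there is an event \(\Xi\) of probability at least \(1-N^{-50}\) on which \(\|Z\|\le N\) and, for all \(z\in\mathcal{D}\) and all \(a,b,\)
\[|G_{ab}-m\mathbf{1}_{a=b}|\le CL\Lambda,\qquad\Big|\sum_jS_{aj}G_{jj}-m\Big|\le C\varepsilon,\qquad T_1(a,b)\le\Lambda^2.\]
The constant \(C\) does not depend on \(c_0.\)
\end{proposition}

\subsection*{Eigenvectors}

\begin{proposition}\label{vec}
Under Assumption~\ref{ass}, on \(\Xi\) every unit eigenvector \(u\) has \(\|u\|_\infty^2\le4/V.\) If also \(VL\Lambda\ge1,\) then \(\|v\|_\infty^2\le CL^2\Lambda^2/V\) on \(\Xi.\)
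\end{proposition}

\subsection*{Patterns with a Spectral Gap}

\begin{proposition}\label{par}
There is a universal \(C_1\) with the following property. If \(S\) is a \((d,\theta)\)-pattern with \(d\le N^{4/5}\) and \(\kappa=L/\sqrt{d\theta^3}\le1/(10C_1),\) then Assumption~\ref{ass} holds with
\[\frac c{\theta d}\le\Lambda^2\le\frac C{\theta d},\qquad\varepsilon\le C\Lambda,\qquad V\ge\frac{cN^{1-C_1\kappa}}{\theta dL^2}.\]
\end{proposition}

\begin{proposition}\label{norm}
If \(S\) is a \((d,1/2)\)-pattern with \(CL^2\le d\le N^{1/20},\) then \(\|Z\|\le2+C/d\) with probability at least \(1-N^{-3}.\)
\end{proposition}

The error \(C/d\) contains no logarithm. This allows a trap with a small but fixed \(\beta\) to dominate the rest of the matrix.

\subsection*{Delocalization}

\begin{proof}[Proof of Theorem~\ref{thdel}]
Replace \(d\) by \(\min(d,L^4\theta^{-3}).\) This preserves (\ref{pattern}), replaces \(\kappa\) by \(\max(\kappa,1/L),\) and changes \(N^{C\kappa}\) by a bounded factor. Now \(d\le L^4N^{3/4}\le N^{4/5},\) so Proposition~\ref{par} applies. Since \(L\Lambda\ge c\kappa\theta\) and \(\kappa\ge1/L,\) one has \(VL\Lambda\ge cN^{1/10}L^{-3}\ge1.\) Proposition~\ref{vec} gives (\ref{delbound}). It also gives the bound for all eigenvectors, because \(\theta d\le\theta^{-2}L^4.\)
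\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmix}]
Take \(c=c_0^4/8,\) \(n=\tau,\) and \(\Lambda_t=c_0/(2\tau L)\) for all \(t.\) Then (\ref{a1}) and (\ref{a2}) hold, and each of the two parts of the sum in (\ref{a3}) is at most \(c_0\Lambda^2/2.\) Since \(p_t\ge1/N,\) the hypothesis gives \(\tau^3L^2\le cN,\) that is, \(VL\Lambda\ge1.\) Proposition~\ref{vec} applies, and \(L^2\Lambda^2/V=L^2/(c_0N).\)
\end{proof}

\subsection*{A Localizing Pattern}

Friedman's theorem~\cite{fri} states that for fixed \(r\ge3\) and \(\epsilon>0,\) a uniformly random \(r\)-regular graph has all its nontrivial eigenvalues bounded in modulus by \(2\sqrt{r-1}+\epsilon,\) with probability tending to one. Since \(2\sqrt{19}<10,\) there are simple \(20\)-regular graphs of every large order with gap at least \(1/2.\)

\begin{proof}[Proof of Theorem~\ref{thloc}]
Let \(k=\lceil12\theta d\rceil,\) so that \(12\theta\le\beta\le13\theta\) and Theorem~\ref{thtrap} applies for small \(\theta_0.\) Note that \(d\ge\theta_0^{-3}\) is large. Let \(\mathcal{T}\) be the union of \(d^6\) disjoint traps, with variance \(1/d\) on each edge. Then \(|\mathcal{T}|\le d^{12}\exp(C\sqrt{d\theta^3}),\) and the total deficit \(\ell=\sum_{i\in\mathcal{T}}e_i\) is an integer not exceeding \(|\mathcal{T}|.\)

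\(1.\) \emph{Construction.} Let \(d'\) be the smallest common multiple of \(d\) and \(20\) that is at least \(CL^2,\) with \(C\) from Proposition~\ref{norm}. In the last case of the theorem, \(d'=d.\) Take a \(20\)-regular graph with gap at least \(1/2,\) replace each vertex by \(d'/20\) copies, and replace each edge by a complete bipartite graph. The resulting graph \(\mathcal{H}\) is simple and \(d'\)-regular. Its normalized spectrum gains only zeros, so it defines a \((d',1/2)\)-pattern. If the constant in \(M\) is large, then \(M\le N\) allows a choice with
\[N/2\le|\mathcal{H}|\le3N/4,\qquad d'\le|\mathcal{H}|^{1/20},\qquad(1+d'^2)|\mathcal{T}|\le N/4.\]
Greedily pick a set \(\mathcal{U}\) of \(\ell\) vertices of \(\mathcal{H}\) at mutual distances at least \(3,\) and let the core \(\mathcal{C}\) be \(\mathcal{H}\) with \(\mathcal{U}\) deleted. Exactly \(\ell d'\) core vertices have lost one edge each. Join each of them to one vertex of \(\mathcal{T},\) so that \(i\in\mathcal{T}\) receives \(e_id'\) new edges. Give variance \(1/d'\) to the new edges and to the core edges. The resulting pattern \(S\) is stochastic, has entries at most \(1/d,\) and has dimension between \(N/2\) and \(N.\) When \(d'=d\) it comes from a simple \(d\)-regular graph.

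\(2.\) \emph{The gap.} By Theorem~\ref{thtrap} and interlacing, all eigenvalues of \(S_{\mathcal{T}\mathcal{T}}\oplus S_{\mathcal{C}\mathcal{C}}\) except the largest have modulus at most \(1-\beta/6.\) The block \(S_{\mathcal{T}\mathcal{C}}\) has row sums at most \(2\beta\) and column sums at most \(1/d.\) Its norm is therefore at most \(\sqrt{2\beta/d}\le\sqrt2\beta^2\le\beta/12.\) Weyl's inequality gives \(\|S-J\|\le1-\beta/12\le1-\theta.\)

\(3.\) \emph{Two suprema.} With probability at least \(1-1/d,\)
\begin{equation}\label{sep}
\lambda_1(Z)\ge2+\delta,\qquad\|Z_{\mathcal{C}\mathcal{C}}\|\le2+\frac\delta2,\qquad\|Z_{\mathcal{T}\mathcal{C}}\|\le1.
\end{equation}
The traps are independent, so the first bound fails with probability at most \((1-d^{-5})^{d^6}\le e^{-d}.\) The second follows from Proposition~\ref{norm} for \(\mathcal{H},\) since passing to a principal submatrix does not increase the norm and \(C/d\le c_1/(2\beta d)\) for small \(\theta_0.\) For the third, the rows of \(Z_{\mathcal{T}\mathcal{C}}\) have disjoint supports and expected lengths at most \(\sqrt{2\beta}\le1/2.\) Gaussian concentration bounds its failure probability by \(|\mathcal{T}|e^{-d/8}\le e^{-d/16}.\)

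\(4.\) \emph{Localization.} Assume (\ref{sep}) and write \(\lambda_1=\lambda_1(Z).\) The equation \((\lambda_1-Z_{\mathcal{C}\mathcal{C}})v_{\mathcal{C}}=Z_{\mathcal{C}\mathcal{T}}v_{\mathcal{T}}\) gives \(\|v_{\mathcal{C}}\|\le2\|v_{\mathcal{T}}\|/\delta\le d\|v_{\mathcal{T}}\|.\) Thus \(\|v\|_\infty^2\ge1/(2d^2|\mathcal{T}|)\ge1/M.\)

Let \(D=\lceil K\sqrt{6/\delta}\rceil\) and \(f_i=\min(1,\mathrm{dist}(i,\mathcal{T})/D),\) and let \(v^{(r)}\) be the restriction of \(v\) to the vertices at distance \(r\) from \(\mathcal{T}.\) The vector \(fv=(f_iv_i)\) is supported on the core. Expanding with \(Zv=\lambda_1v\) (the IMS localization formula),
\[\frac\delta2\|fv\|^2\le\langle fv,(\lambda_1-Z)fv\rangle=\frac12\sum_{i,j}Z_{ij}v_iv_j(f_i-f_j)^2=\frac1{D^2}\sum_{0\le r<D}\langle v^{(r)},Zv^{(r+1)}\rangle\le\frac3{D^2}.\]
So the mass outside \(I_K=\{i:\mathrm{dist}(i,\mathcal{T})<D\}\) is at most \(K^{-2}.\) Every core vertex of \(I_K\) lies within distance \(D\) of \(\mathcal{U}\) in \(\mathcal{H},\) whence \(|I_K|\le|\mathcal{T}|(1+20^Dd').\) Since \(D\le CK\sqrt{d\theta},\) this completes the proof.
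\end{proof}

\section{Proofs}\label{proofs}

Subsection~\ref{subdiv} proves the concentration inequality behind Proposition~\ref{law}. The remaining subsections prove Propositions~\ref{law}--\ref{norm} in order.

\subsection{A Weighted Divergence Inequality}\label{subdiv}

Let \(\pi\) be a probability vector. For a scalar function \(F\) and a complex matrix-valued function \(U\) of \(Z,\) put
\[\|U\|_\pi^2=\sum_{i,j}\pi_iS_{ij}|U_{ij}|^2,\qquad\|\nabla F\|_\pi^2=\sum_{k,l}\pi_kS_{kl}|\partial_{kl}F|^2,\qquad\|\nabla U\|_\pi^2=\sum_{i,j}\pi_iS_{ij}\|\nabla U_{ij}\|_\pi^2,\]
\[\Delta_\pi(U)=\sum_{i,j}\pi_i(Z_{ij}U_{ij}-S_{ij}\partial_{ij}U_{ij}).\]

\begin{lemma}\label{div}
Let \(U\) be smooth and bounded with bounded derivatives, let \(\Psi\) be Lipschitz, and let \(\sigma>0.\) Suppose that almost surely on \(\{\Psi\le2\},\)
\[(\|\pi\|_\infty+\|\nabla\Psi\|_\pi^2)\|U\|_\pi^2+\|\nabla U\|_\pi^2\le\sigma^2.\]
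Then \(\P(\Psi\le1,\ |\Delta_\pi(U)|>2\sigma s)\le6e^{-s/2}\) for all \(s>0.\)
\end{lemma}

\begin{proof}
Let \(U'\) be the real or the imaginary part of \(\min(1,(2-\Psi)_+)U.\) Almost surely on \(\{\Psi\le1\},\) the cutoff equals \(1\) and has zero gradient. It therefore suffices to bound \(\Delta_\pi(U').\) Index the independent Gaussians by pairs \(e=(i,j),\) \(i\le j,\) and set
\[u_{ij}=b_{ij}(\pi_iU'_{ij}+\pi_jU'_{ji}),\quad\alpha_{ij}=\pi_i+\pi_j\quad(i<j),\qquad u_{ii}=b_{ii}\pi_iU'_{ii},\quad\alpha_{ii}=\pi_i.\]
Then \(\Delta_\pi(U')=\langle g,u\rangle-\operatorname{div}u.\) Condition on the coordinates with \(\alpha_e=0,\) for which \(u_e=0.\) On the others define the matrix \(Y_{ef}=\sqrt{\alpha_f/\alpha_e}\;\partial u_e/\partial g_f,\) which is similar to the Jacobian of \(u.\) Cauchy--Schwarz gives \(\|u\|^2\le2\|\pi\|_\infty\|U'\|_\pi^2\) and \(\|Y\|_{HS}^2\le\|\nabla U'\|_\pi^2.\) By the product rule, almost everywhere
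\[\|u\|^2+\|Y\|_{HS}^2\le2\sigma^2.\]

Let \(t=\pm1/(2\sqrt2\sigma),\) so that \(\|tY\|_{HS}\le1/2.\) Then \(tu\) is a contraction in the norm \((\sum_e\xi_e^2/\alpha_e)^{1/2},\) and \(g\mapsto g+tu(g)\) is a bi-Lipschitz bijection. The power series of the logarithm gives \(\det(I+tY)\ge\exp(t\tr Y-t^2\|Y\|_{HS}^2).\) Changing variables in the Gaussian integral,
\[1=\E\big[\det(I+tY)e^{-t\langle g,u\rangle-t^2\|u\|^2/2}\big]\ge e^{-1/4}\,\E\big[e^{-t\Delta_\pi(U')}\big].\]
Markov's inequality yields \(\P(|\Delta_\pi(U')|>\sqrt2\sigma s)\le2e^{1/4}e^{-s/2}.\) Combining the real and imaginary parts finishes the proof.
\end{proof}

\subsection{The Local Law}

This subsection proves Proposition~\ref{law}. Put \(\Lambda_0=2\) and
\[y_i=\sum_jS_{ij}G_{jj}-m,\qquad\mu_i=\frac1{z-\sum_jS_{ij}G_{jj}}=\frac m{1-my_i},\]
\[\Psi=\max\Big(4\|y\|_\infty,\ \max_{0\le t\le n}\max_{a,b}\frac{T_t(a,b)}{\Lambda_t^2}\Big).\]
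For fixed \(z,\) the functions \(G_{ab}\) and \(\mu_i\) are smooth, are bounded by \(1/\eta,\) and have bounded derivatives. Assumption~\ref{ass} gives \(1/N\le p_t\le\Lambda_t^2\) and \(L\Lambda\le c_0.\) Also \(\max_{a,b}T_{t+1}(a,b)\le\max_{a,b}T_t(a,b),\) because \(S\) is stochastic.

\begin{proof}
\(1.\) \emph{Fluctuations.} Let \(\pi\) be a row of \(S^t,\) \(0\le t\le n,\) and work on \(\{\Psi\le2\}.\) There \(|\mu_i|\le2\) and \(|G_{ab}|\le3.\) Summing first over \(l\) gives \(\sum_{k,l}\pi_kS_{kl}|G_{ka}|^2|G_{lb}|^2\le4\Lambda^2\Lambda_t^2,\) so (\ref{deriv}) implies
\begin{equation}\label{key}
\|\nabla G_{ab}\|_\pi\le4\Lambda\Lambda_t,\qquad\|\nabla y_i\|_\pi+\|\nabla\mu_i\|_\pi\le C\Lambda\Lambda_t.
\end{equation}
For \(0\le s\le n,\) Cauchy--Schwarz gives
\[|\partial_{kl}T_s(a,b)|\le2\sum_j(S^s)_{aj}|G_{jb}|\big(|G_{jk}||G_{lb}|+|G_{jl}||G_{kb}|\big)\le4\Lambda_s^2(|G_{lb}|+|G_{kb}|).\]
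Hence \(\|\pi\|_\infty+\|\nabla\Psi\|_\pi^2\le C\Lambda_t^2.\) By (\ref{key}), Lemma~\ref{div} applies to the following three choices, with the displayed bounds valid up to universal factors:
\[\begin{array}{c|c|c|c|c}
U_{ij}&t&\|U\|_\pi&\|\nabla U\|_\pi&\sigma\\\hline
G_{jb}&0&\Lambda&\Lambda&\Lambda\\
\mu_iG_{ji}&\ge1&\Lambda&\Lambda\Lambda_t&\Lambda\Lambda_t\\
\overline{G_{ib}}G_{jb}&\ge1&\Lambda\Lambda_t&\Lambda\Lambda_t^2&\Lambda\Lambda_t^2
\end{array}\]
Let \(\mathcal{D}'\) be the set of points of \(N^{-10}(\mathbb{Z}+\mathrm{i}\mathbb{Z})\) that satisfy the conditions defining \(\mathcal{D}\) with \(2V\) in place of \(V.\) All points of \(\mathcal{D}\cup\mathcal{D}'\) have \(\eta\ge1/N.\) Since \(n\le1/\Lambda\le\sqrt N,\) there are at most \(N^{26}\) choices of \(z\in\mathcal{D}',\) \(\pi\) and \(U.\) Let \(\Xi\) be the event that \(\|Z\|\le N\) and that, for every such choice, \(\Psi\le1\) implies \(|\Delta_\pi(U)|\le CL\sigma.\) Lemma~\ref{div} and \(\|Z\|^2\le N\max g_{ij}^2\) give \(\P(\Xi)\ge1-N^{-50}.\) The rest of the proof is deterministic and takes place on \(\Xi.\)

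\(2.\) \emph{Three approximate identities.} Let \(z\in\mathcal{D}'\) satisfy \(\Psi\le1.\) By (\ref{deriv}),
\begin{equation}\label{dib}
D_{ib}:=\sum_j(Z_{ij}G_{jb}-S_{ij}\partial_{ij}G_{jb})=\frac{G_{ib}}{\mu_i}-\mathbf{1}_{i=b}-\sum_{j\ne i}S_{ij}G_{ij}G_{jb}.
\end{equation}
The last sum has modulus at most \(\Lambda T_1(i,b)^{1/2}\le\Lambda^2.\) The first row of the table gives \(|D_{ib}|\le CL\Lambda,\) so
\begin{equation}\label{e1}
|G_{ib}-\mu_i\mathbf{1}_{i=b}|\le CL\Lambda.
\end{equation}
For the second row, \(\Delta_\pi(U)=\sum_i\pi_i\mu_iD_{ii}-\sum_{i,j}\pi_iS_{ij}G_{ji}\partial_{ij}\mu_i.\) Here \(|\partial_{ij}\mu_i|\le C\sum_lS_{il}|G_{li}||G_{lj}|\le C\Lambda^2.\) Thus, for \(1\le t\le n,\)
\begin{equation}\label{e2}
\Big|\sum_i(S^t)_{ai}(G_{ii}-\mu_i)\Big|\le C(\Lambda^2+L\Lambda\Lambda_t).
\end{equation}
For the third row,
\[\Delta_\pi(U)=\sum_i\pi_i\Big(\overline{G_{ib}}D_{ib}-\overline{G_{ii}}\,T_1(i,b)-\overline{G_{ib}}\sum_{j\ne i}S_{ij}\overline{G_{ij}}G_{jb}\Big).\]
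Insert (\ref{dib}). Each of the two sums over \(j\ne i\) contributes at most \(\Lambda\sum_i\pi_i|G_{ib}|T_1(i,b)^{1/2}\le\Lambda\Lambda_t^2.\) Therefore
\begin{equation}\label{e3}
\Big|\sum_i(S^t)_{ai}\Big(\frac{|G_{ib}|^2}{\mu_i}-\overline{G_{ii}}\,T_1(i,b)\Big)\Big|\le2p_t+CL\Lambda\Lambda_t^2.
\end{equation}

\(3.\) \emph{Improving the bound on \(\Psi.\)} Suppose in addition that \(\|y\|_\infty\le7K\varepsilon,\) for a universal \(K\ge1\) chosen in step \(4.\) As \(\varepsilon\le\sqrt{1+L}\,\Lambda\) and \(N\) is large, \(7K\varepsilon\le L\Lambda.\) So (\ref{e1}) gives
\begin{equation}\label{entry}
|G_{ib}-m\mathbf{1}_{i=b}|\le CL\Lambda,
\end{equation}
and in particular \(T_0\le2.\) Multiply (\ref{e3}) by \(m,\) and use \(m/\mu_i=1-my_i\) and \(|G_{ii}|\le1+CL\Lambda:\)
\begin{equation}\label{step}
T_t(a,b)\le T_{t+1}(a,b)+2p_t+CL\Lambda\Lambda_t^2.
\end{equation}
At time \(n,\) use (\ref{a1}) and the Ward identity \(\sum_i|G_{ib}|^2=|\im G_{bb}|/\eta:\)
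\[T_n(a,b)\le\frac{2(|\im m|+CL\Lambda)}{N\eta}\le Cc_0\Lambda_n^2.\]
Summing (\ref{step}) and applying (\ref{a3}) gives \(T_t(a,b)\le Cc_0\Lambda_t^2\) for \(1\le t\le n.\) For small \(c_0\) it follows that \(\Psi\le1/2.\)

\(4.\) \emph{The diagonal.} Let \(x_i=G_{ii}-m,\) so that \(y=Sx.\) Since \(\mu_i=m+m^2y_i+O(|y_i|^2)\) and \(\Lambda\le\varepsilon,\) (\ref{e2}) gives
\[\|S^tx-m^2S^{t+1}x\|_\infty\le C(K^2\varepsilon^2+L\Lambda\Lambda_t)\qquad(1\le t\le n).\]
By (\ref{a2}), \(n\varepsilon\le n\Lambda+(n\Lambda\cdot nL\Lambda_n)^{1/2}\le2c_0\) and \(L\sum_t\Lambda_t\le c_0.\) Iterating over \(t\) therefore yields
\[\|y-m^{2n}S^ny\|_\infty\le Cc_0K^2\varepsilon.\]
Write \(y_i=\bar y+\tilde y_i,\) where \(\bar y=N^{-1}\sum_iy_i.\) By (\ref{a1}), \(S^n-J\) has norm at most \(1/2\) on \(\ell^\infty.\) Applying \(I-J\) to the last display, and taking \(c_0\) small in terms of \(K,\)
\begin{equation}\label{tilde}
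\|\tilde y\|_\infty\le Cc_0K^2\varepsilon\le\varepsilon.
\end{equation}
Let \(\xi=N^{-1}\tr G=m+\bar y\) and \(\omega=|m-1/m|=|z^2-4|^{1/2}.\) Then \(1/2\le|z-\xi|\le\omega+2\) and \(\mu_i=(z-\xi-\tilde y_i)^{-1}.\) Average (\ref{e2}) over \(a\) at \(t=n,\) and expand in \(\tilde y_i.\) The linear term sums to zero, so \(|\xi-(z-\xi)^{-1}|\le C\varepsilon^2\) by (\ref{tilde}). Multiplying by \(z-\xi\) gives
\begin{equation}\label{quad}
|\bar y|\,|\bar y+m-1/m|\le\tfrac12K^2\varepsilon^2(1+\omega)
\end{equation}
for a large enough \(K.\) The constant obtained just before (\ref{quad}) does not depend on \(K,\) so this choice is not circular.

\(5.\) \emph{Continuity.} The ratio \((|\im m|+L\Lambda)/\eta\) decreases in \(\eta.\) Hence each vertical line meets \(\mathcal{D}'\) in consecutive grid points ending at \(\eta=N.\) Descending along such a line, we prove by induction that
\begin{equation}\label{ind}
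\Psi\le\frac12,\qquad\|\tilde y\|_\infty\le\varepsilon,\qquad|\bar y|\le\begin{cases}K\varepsilon,&\omega>4K\varepsilon,\\5K\varepsilon,&\omega\le4K\varepsilon.\end{cases}
\end{equation}
At \(\eta=N\) this follows from \(\|G\|,|m|\le1/N.\) Between consecutive points \(G\) and \(m\) change by at most \(N^{-8}.\) So (\ref{ind}) at one point gives \(\Psi\le1\) and \(\|y\|_\infty\le7K\varepsilon\) at the next, where steps \(3\) and \(4\) yield the first two claims and (\ref{quad}).

If \(\omega\le4K\varepsilon\) at the new point, then \(|\bar y|(|\bar y|-4K\varepsilon)\le K^2\varepsilon^2,\) so \(|\bar y|\le5K\varepsilon.\) Otherwise \(\omega>4K\varepsilon\) at the previous point too, since \(\omega\) increases with \(\eta.\) Then \(|\bar y|\le2K\varepsilon\le\omega/2\) at the new point, and (\ref{quad}) gives \(|\bar y|\le K^2\varepsilon^2(1+1/\omega)\le K\varepsilon.\) This proves (\ref{ind}), and with it (\ref{entry}), on \(\mathcal{D}'.\) Every point of \(\mathcal{D}\) is within \(2N^{-10}\) of \(\mathcal{D}',\) and the same Lipschitz bound transfers the estimates to \(\mathcal{D}.\)
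\end{proof}

\subsection{From Resolvents to Eigenvectors}

This subsection proves Proposition~\ref{vec}.

\begin{proof}
If \(Zu=\lambda u\) and \(\|u\|=1,\) then \(u_i^2\le\eta|\im G_{ii}(\lambda+\mathrm{i}\eta)|.\) The point with \(\eta=2/V\) belongs to \(\mathcal{D},\) and there \(|G_{ii}|\le2.\) This proves the first claim.

Let \(s=L\Lambda\) and assume \(Vs\ge1.\) The explicit formula for \(m\) gives, for \(0<\eta\le1\) and \(0\le r\le1,\)
\[|\im m(2+\mathrm{i}\eta)|\ge c\sqrt\eta,\qquad|\im m(E+\mathrm{i}\eta)|\le C\sqrt{r+\eta}\quad(E\ge2-r).\]
The constants \(K,K'\) below do not depend on \(c_0,\) so \(s\le c_0\) keeps all parameters in this range. Put \(\eta_1=K^2s^2\) and \(\eta_2=K^4s^2.\) For large \(K\) both points \(2+\mathrm{i}\eta_j\) lie in \(\mathcal{D},\) since \(C\sqrt{\eta_j}+s\le\eta_j/s\le V\eta_j.\) If \(\lambda_1(Z)\le2-\eta_2,\) then the spectral theorem and Proposition~\ref{law} give
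\[(cK-C)s\le|\im G_{11}(2+\mathrm{i}\eta_1)|\le\frac{2\eta_1}{\eta_2}|\im G_{11}(2+\mathrm{i}\eta_2)|\le Cs,\]
which is false for large \(K.\) So \(\lambda_1(Z)>2-K^4s^2.\)

Now take \(z=\lambda_1(Z)+\mathrm{i}\eta\) with \(\eta=K's/V\le K's^2.\) For large \(K',\)
\[|\im m|+s\le C(K^2+\sqrt{K'})s\le K's=V\eta,\]
so \(z\in\mathcal{D}.\) Hence \(v_i^2\le\eta(|\im m|+Cs)\le Cs^2/V.\)
\end{proof}

\subsection{Choosing the Scales}

This subsection proves Proposition~\ref{par}.

\begin{proof}
Each row of \(S\) has squared length at most \(1/d.\) For \(t\ge2,\) the identity \(S^t-J=S(S^{t-2}-J)S\) thus gives \(|(S^t)_{ij}-1/N|\le e^{2-\theta t}/d.\) Consequently \(p_t\le1/N+e^{2-\theta t}/d\) for all \(t\ge1,\) and (\ref{a1}) holds for \(n=\lceil2L/\theta\rceil\le3L/\theta.\) For a large universal \(K,\) put \(C_1=3K\) and
\[\Lambda_t^2=\frac K{\theta d}\big(e^{-\theta t}+L^{-2}e^{-K\kappa\theta t}\big).\]
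The bounds on \(\Lambda\) and \(V\) are immediate, and \(L\Lambda_n\le C\Lambda\) gives the bound on \(\varepsilon.\)

In the rest of the proof, \(C\) does not depend on \(K.\) Since \(1/(\theta d)=\kappa^2\theta^2/L^2\) and \(K\kappa\le1/30,\) one has \(L\Lambda\le\sqrt{2K}\kappa\theta\) and
\[\sum_{t\le n}(\Lambda+L\Lambda_t)\le C\sqrt K\kappa\theta\Big(\frac nL+\sum_{t\ge1}e^{-\theta t/2}\Big)\le C\sqrt K\kappa\le\frac C{\sqrt K}.\]
Both terms of \(\Lambda_t^2\) decay at rate at least \(K\kappa\theta,\) so
\[L\Lambda\sum_{t\le r\le n}\Lambda_r^2\le\frac{2L\Lambda}{K\kappa\theta}\Lambda_t^2\le\frac C{\sqrt K}\Lambda_t^2,\qquad\sum_{t\le r\le n}p_r\le\frac nN+\frac CK\Lambda_t^2.\]
Lastly, \(d\le N^{4/5}\) gives \(\Lambda_n^2\ge KN^{-9/10}/(\theta L^2)\ge Kn/N.\) For large \(K\) these inequalities prove (\ref{a2}) and (\ref{a3}).
\end{proof}

\subsection{Absence of Outliers}

This subsection proves Proposition~\ref{norm}. The delocalization already obtained makes the fluctuations of \(\im\tr G\) much smaller than the contribution of a single eigenvalue.

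\begin{proof}
Proposition~\ref{par} applies with \(\Lambda+\varepsilon\le Cd^{-1/2}\) and \(V\ge4N^{4/5}.\) Let \(\eta=N^{-2/3}\) and \(2+C_2/d\le E\le N,\) with \(C_2\) a large constant. Then \(z=E+\mathrm{i}\eta\) lies in \(\mathcal{D}.\) The matrix \(P=-\im G\) is positive semidefinite; let \(F=\tr P.\) On \(\Xi,\) Proposition~\ref{vec} and the spectral theorem give
\begin{equation}\label{flat}
P_{ii}\le N^{-4/5}F.
\end{equation}
Sum (\ref{dib}) over \(i=b\) and take imaginary parts:
\[Y:=\sum_{i,j}(Z_{ij}P_{ij}-S_{ij}\partial_{ij}P_{ij})=\sum_i\Big(E-2\sum_jS_{ij}\re G_{jj}\Big)P_{ii}-\eta\re\tr G-2\sum_{i\ne j}S_{ij}P_{ij}\re G_{ij}.\]
On \(\Xi\) the last term has modulus at most \(2\Lambda F,\) because \(2|P_{ij}|\le P_{ii}+P_{jj}\) and \(\sum_jS_{ij}|G_{ij}|\le\Lambda.\) Also \(E-2\re m(z)\ge E-2m(E)=\sqrt{E^2-4}.\) For large \(C_2,\) Proposition~\ref{law} therefore gives
\[Y\ge d^{-1/2}F-2N\eta\qquad\text{on }\Xi.\]

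For \(0\le k\le19,\) integration by parts gives \(\E[YF^k]=k\,\E[F^{k-1}\sum_{i,j}S_{ij}P_{ij}\partial_{ij}F].\) By the Ward identity, \(|\partial_{ij}F|\le2|(G^2)_{ij}|\le2\sqrt{P_{ii}P_{jj}}/\eta.\) So on \(\Xi,\) (\ref{flat}) yields
\[\Big|\sum_{i,j}S_{ij}P_{ij}\partial_{ij}F\Big|\le\frac2\eta\sum_{i,j}S_{ij}P_{ii}P_{jj}\le2N^{-2/15}F^2.\]
Off \(\Xi,\) both integrands are at most \(N^{40}\) because \(\|G\|\le1/\eta.\) Writing \(M_k=\E[F^k\mathbf{1}_\Xi],\)
\[d^{-1/2}M_{k+1}\le2N\eta M_k+40N^{-2/15}M_{k+1}+1.\]
Since \(d^{-1/2}\ge N^{-1/40}\) and \(N\eta\ge1,\) induction gives \(M_{20}\le(6\sqrt dN\eta)^{20}.\) An eigenvalue within \(\eta\) of \(E\) forces \(F\ge1/(2\eta).\) The probability that this happens together with \(\Xi\) is at most \((12\sqrt dN\eta^2)^{20}\le N^{-6}.\) A union bound over \(N^{5/3}\) values of \(E\) gives \(\P(\lambda_1(Z)>2+C_2/d)\le N^{-4}.\) The same holds for \(-Z,\) which has the law of \(Z.\)
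\end{proof}

\section{Limitations and Potential Extensions}\label{limits}

The factor \(N^{C\kappa}\) in Theorem~\ref{thdel} comes from the relative error \(L\Lambda\) in (\ref{step}), repeated about \(L/\theta\) times. It is bounded when \(d\theta^3\ge L^4.\) The argument does not decide whether a polylogarithmic bound on \(N\|v\|_\infty^2\) already holds for \(d\theta^3\ge CL^2.\)

Corollary~\ref{cor} concerns the worst pattern with given \(d\) and \(\theta,\) and a particular expander may have a delocalized leading eigenvector at a smaller degree. The localizing examples need \(\theta\le\theta_0.\) They are unweighted only when \(d\ge CL^2,\) because Proposition~\ref{norm} is proved only in that range. Extending that proposition to smaller degrees would extend the unweighted examples with it.

Finally, the shift in Theorem~\ref{thtrap} is produced by the term \(\sum_jS_{ij}G_{ij}^2\) in (\ref{sumrule}). The corresponding term of (\ref{dib}) is absent for complex Hermitian Gaussian matrices, so their threshold may be different. Patterns with unequal row sums are not treated here either.

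\end{document}
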